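# Limits of valid inequalities based on simple mixed-integer sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük obtained facets of the master cyclic group polyhedron $P(n,r)$ by an affine substitution into a mixed-integer set with three variables. We study how far this method can go when the set is arbitrary. For prime $n$, all cuts from all sets with $k\ge 2$ inequalities, taken together, approximate $P(n,r)$ in the worst case no better than by a factor $n/k^{O(1)}$. This is tight up to the exponent of $k$. For sets with $t\ge2$ integer variables and any number of inequalities, the factor is at least $n/2^{O(\log^3 t)}$. For all large $n$ and every $r$, some facet requires $n^{\Omega(1)}$ inequalities, and some facet requires $2^{\Omega(\log^{1/3}n)}$ integer variables. In contrast, facets with a bounded number of linear pieces come from sets of bounded size, and facets whose coefficients are at least a fixed positive constant come from sets of polylogarithmic size.

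## 1 Introduction

Many general-purpose cutting planes are obtained in three steps. One groups the terms of a tableau row into a few expressions, regards these as the variables of a small mixed-integer set, and applies an inequality that is valid for that set. The Gomory mixed-integer cut comes in this way from a set with two variables. The two-step mixed-integer rounding (MIR) inequalities of Dash and Günlük [5] come from

$$Q^2=\{v\in\mathbb R,\ y,z\in\mathbb Z:\ v+\alpha y+z\ge\beta,\ \ v,y\ge0\}.$$

The $k$-step MIR inequalities of Kianfar and Fathi [11] come from a set with $k$ integer variables and $k+1$ inequalities.

Such cuts are naturally measured against Gomory's master cyclic group polyhedron [8]. For integers $n>r>0$, let

$$L(n,r)=\Big\{(w,z)\in\mathbb R^{n-1}_+\times\mathbb R:\ \sum_{i=1}^{n-1}(i/n)\,w_i+z=r/n\Big\}. \tag{1}$$

Then $P(n,r)$ is the convex hull of the vectors $w$ that occur in integral points of $L(n,r)$. We call these vectors *solutions*. Dash and Günlük showed that scaled MIR and two-step MIR inequalities give facets of $P(n,r)$, including those ranked highest in the experiments of [9]. They asked whether the 3slope facets of [1] also come from simple sets.

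We address the general form of this question: can simple sets produce all facets of $P(n,r)$, at least approximately? We show that they cannot. For prime $n$, the cuts from all sets with $n^{o(1)}$ inequalities improve on the worst-case guarantee of a single MIR cut by a factor of only $n^{o(1)}$. The sets may have arbitrary real data and any number of integer variables. We prove a similar statement for sets with $(\log n)^{O(1)}$ integer variables and any number of inequalities.

The closest earlier result is an upper bound of Paat, Schlöter and Weismantel [12], which implies that $O(\sqrt n)$ integer variables suffice for all facets. Cuts that use the integrality of $t$ expressions are the $t$-dimensional lattice cuts studied in [6]. For continuous corner relaxations, the papers [3] and [2] identify families of intersection cuts that give no constant-factor approximation. Their parameters are the number of rows and the number of facets of a lattice-free set, whereas our bounds are in terms of the order of the group. Lower bounds on the number of integer variables in extended formulations of combinatorial problems appear in [4, 15]. Those bounds restrict the size of the formulation, and our bound on integer variables does not.

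The rest of this section gives the definitions and the main theorem. Section 2 describes facets that do come from small sets. Section 3 reduces the main theorem to the construction of certain knapsack equations, and Sections 4 and 5 construct them. Logarithms are to base 2, and $\mathbf e_i$ denotes a unit vector.

### 1.1 Inequalities based on a set

**Definition 1** *Let $\bar Q\subseteq\mathbb R^t\times\mathbb R^{t'}$ be a polyhedron given by $k$ inequalities and any number of equations, and let $Q=\bar Q\cap(\mathbb Z^t\times\mathbb R^{t'})$. A* substitution *is an affine map $\Phi$ of $(w,z)$ such that $\Phi(L(n,r))\subseteq\bar Q$ and the first $t$ components of $\Phi$ have integer coefficients and constant terms. A* cut based on $Q$ *is obtained by composing a valid inequality for $Q$ with a substitution and eliminating $z$ through (1).*

Sign restrictions count among the $k$ inequalities.

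**Example 2** For $P(10,7)$, put

$$v=0.1w_1+0.2w_2+0.1w_5+0.2w_6,\qquad y=w_3+w_4+w_5+w_6,\qquad z'=z+w_7+w_8+w_9.$$

On $L(10,7)$ we have $v,y\ge0$ and $v+0.4y+z'\ge0.7$. The two-step MIR inequality $v/0.3+y+2z'\ge2$ is therefore a cut based on $Q^2$, with $k=3$ and $t=2$. ∎

We use two standard facts [8]. The recession cone of $P(n,r)$ is the non-negative orthant, so every valid inequality $cw\ge c_0$ has $c\ge0$. Also, $P(n,r)$ is described by $w\ge0$ and its non-trivial facets $\eta w\ge1$, whose coefficients are rational and lie in $[0,1]$.

### 1.2 The main result

Let $\sigma(n,r,k)$ be the largest number $\sigma$ with the following property: for every non-trivial facet $\eta w\ge1$, the inequality $\eta w\ge\sigma$ holds at all $w\ge0$ that satisfy all cuts based on sets with at most $k$ inequalities. Define $\tau(n,r,t)$ in the same way for sets with at most $t$ integer variables. Both numbers are at most 1.

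Non-negative combinations and limits of cuts do not change these numbers. In particular, the definitions account for the extended two-step MIR inequalities of [5].

**Theorem 3** *There is an absolute constant $C$ such that the following hold for all $n>r>0$ and $k,t\ge2$.*

*a. If $\gcd(n,r)=1$ and $p$ is the least odd prime that does not divide $n$, then*

$$\sigma(n,r,k)\le \frac{p\,k^C}{n},\qquad \tau(n,r,t)\le\frac{p\,2^{C\log^3t}}{n}.$$

*b. For every $r$,*

$$\sigma(n,r,k)\le\frac12+\frac{k^C}{n},\qquad \tau(n,r,t)\le\frac12+\frac{2^{C\log^3t}}{n}.$$

Here $p=O(\log n)$, and $p\le5$ when $n$ is prime. By part (b), for large $n$ every $P(n,r)$ has a facet that requires $n^{\Omega(1)}$ inequalities and a facet that requires $2^{\Omega(\log^{1/3}n)}$ integer variables.

We will need invariance under scaling. Let $\lambda$ be an integer coprime with $n$. Relabel $w_i$ as $w_{\lambda i\bmod n}$, and replace $z$ by

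$$\lambda z+\sum_i\lfloor\lambda i/n\rfloor w_i-\lfloor\lambda r/n\rfloor.$$

This integral affine map sends $L(n,r)$ onto $L(n,\lambda r\bmod n)$, and a map of the same form inverts it on these sets. Hence $\sigma$ and $\tau$ do not change when $r$ is replaced by $\lambda r\bmod n$.

## 2 Cuts that come from small sets

We first show that, for prime $n$, the bound on $\sigma$ in Theorem 3(a) is tight up to the exponent $C$.

**Proposition 4** *If $n$ is prime and $3\le k\le n$, then $\sigma(n,r,k)$ and $\tau(n,r,k)$ are at least $(k-2)/(2n)$.*

**Proof.** Let $\eta w\ge1$ be a non-trivial facet. Let $B$ index its $k-2$ smallest coefficients, and let $\delta$ be the largest of these. By the Cauchy–Davenport theorem, $r$ is congruent to a sum of at most $\lceil (n-1)/(k-2)\rceil\le2n/(k-2)$ elements of $B$. Thus $\delta\ge(k-2)/(2n)$.

Take $z$, the $w_i$ with $i\in B$, and $y=\sum_{i\notin B}w_i$ as integer variables. Take $u=\sum_{i\notin B}iw_i$ as a continuous variable. Impose

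$$\sum_{i\in B}iw_i+u+nz=r,\qquad w_i\ge0\ \ (i\in B),\qquad 0\le u\le ny.$$

This set has $k$ integer variables and $k$ inequalities. Considering the cases $y=0$ and $y\ge1$ shows that $\sum_{i\in B}\eta_iw_i+y\ge1$ is valid for it. Together with $w\ge0$, the resulting cut implies $\eta w\ge\delta$. ∎

For prime $n$, every coefficient of a non-trivial facet is at least $1/(n-1)$, while the MIR cut has coefficients at most 1. So that one cut already implies $\eta w\ge1/(n-1)$ for all these facets.

### 2.1 Few linear pieces

**Lemma 5** *Let $\eta w\ge1$ be valid for $P(n,r)$. Suppose that $\{1,\dots,n-1\}$ is partitioned into $\ell$ intervals, on each of which $\eta_i$ is an affine function of $i$. Then the inequality is based on a set with $2\ell+1$ variables and $3\ell$ inequalities.*

**Proof.** Let $\eta_i=\alpha_j+\beta_ji$ on the interval $I_j=\{a_j,\dots,b_j\}$. Substitute $y_j=\sum_{i\in I_j}w_i$ and $u_j=\sum_{i\in I_j}iw_i$ into

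$$Q=\Big\{(y,u,z)\in\mathbb Z^{2\ell+1}:\ \sum_ju_j+nz=r,\ \ a_jy_j\le u_j\le b_jy_j,\ \ y_j\ge0\Big\}.$$

At a point of $Q$, each $u_j$ is a sum of $y_j$ elements of $I_j$. These elements form a solution $w'$. Hence $\sum_j(\alpha_jy_j+\beta_ju_j)=\eta w'\ge1$. ∎

The 3slope facets of [1] have a bounded number of linear pieces. They therefore come from sets of bounded size, provided several constraints are allowed.

### 2.2 Coefficients bounded away from zero

The next two results assume no pattern in the coefficients. The first uses the unique-neighbor argument familiar from expander codes [16].

**Theorem 6** *Let $s$ be a positive integer. A valid inequality $\eta w\ge1$ with all $\eta_i\ge1/s$ is based on a set with $32s\lceil\log 2n\rceil+1$ integer variables.*

**Proof.** Let $d=\lceil\log2n\rceil$. Form a 0/1 matrix $H$ with $n-1$ columns and $d$ blocks of $32s$ rows. In each block, every column receives a single 1 in an independent, uniformly random row.

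Consider a set of $f$ columns, where $1\le f\le2s$, and expose their $df$ ones in turn. Each falls in an already occupied row with probability at most $1/16$. So these columns occupy at most $df/2$ rows with probability at most $2^{df}16^{-df/2}\le(2n)^{-f}$. By a union bound, we can fix $H$ so that every such set occupies more than $df/2$ rows.

Let $\Phi(w,z)=(Hw,z,\eta w)$ and $\bar Q=\Phi(L(n,r))$, with only the last variable continuous. Suppose that $(w,z)\in L(n,r)$ has $Hw$ and $z$ integral and $\eta w<1$. Then $\sum_iw_i<s$, so $Hw$ has fewer than $ds$ non-zero entries. It follows that $w$ has fewer than $2s$ non-zero entries.

If $f\ge1$ of these entries were fractional, their columns would occupy more than $df/2$ rows. Some row would then meet exactly one of them, making $Hw$ fractional. Thus $w$ is a solution, which contradicts $\eta w<1$. ∎

For fixed $s$, the number of constraints can also be kept small. We store the coefficients in the digits of one parameter.

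**Theorem 7** *Fix an integer $s\ge3$. Every non-trivial facet of $P(n,r)$ with all coefficients at least $1/s$ is based on a set with $O(\log^{s-1}n)$ variables and constraints.*

**Proof.** Let $N$ be a common denominator of the $\eta_i$. Put $B=s^2N$ and $\theta=\sum_i sN\eta_iB^{-i-1}$. The numbers $sN\eta_i$ are digits in base $B$, so

$$\theta B^i=m_i+\eta_i/s+\epsilon_i,\qquad m_i\in\mathbb Z,\quad 0\le\epsilon_i<1/B. \tag{2}$$

Let $b=\lceil\log n\rceil$, and write $i_0,\dots,i_{b-1}$ for the binary digits of $i$. A *pattern* $T$ prescribes at most $s-2$ of these digits. There are at most $(2b+1)^{s-2}$ patterns. Write $[g(i)]_T$ for the sum of $g(i)w_i$ over the indices that match $T$.

The integer variables are $z$ and, for each pattern $T$ and $0\le j<b$,

$$c_T=[1]_T,\qquad c_{Tj}=[i_j]_T,\qquad y_T=[m_i]_T,\qquad u_T=[N\eta_i]_T.$$

The continuous variables are $v_{Tj}=[\theta B^{\,i\bmod 2^j}]_T$ for $0\le j\le b$, and $v'_{Tj}=[i_j\,\theta B^{\,i\bmod2^j}]_T$ for $0\le j<b$. The following constraints hold on $L(n,r)$:

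$$v_{T0}=\theta c_T,\qquad v_{T,j+1}=v_{Tj}+(B^{2^j}-1)v'_{Tj}, \tag{3}$$

$$0\le v'_{Tj}\le B^nc_{Tj},\qquad 0\le v_{Tj}-v'_{Tj}\le B^n(c_T-c_{Tj}), \tag{4}$$

$$0\le v_{Tb}-y_T\le\frac{u_T}{sN}+\frac{c_T}{B},\qquad c_T\le\sum_j2^jc_{Tj}\le(n-1)c_T, \tag{5}$$

$$\sum_j2^jc_{\emptyset j}+nz=r,\qquad su_\emptyset\ge Nc_\emptyset. \tag{6}$$

We add two kinds of equations that also hold there. If $T$ prescribes the value $\delta$ for digit $j$, then $c_{Tj}=\delta c_T$. If patterns $T^0,T^1$ extend $T$ by the two values of one further digit, then each of $c_T,c_{Tj},u_T$ is the sum of the corresponding variables for $T^0$ and $T^1$.

We claim that $u_\emptyset\ge N$, which gives $\eta w\ge1$, is valid for the resulting mixed-integer set. By (4) and (6), we may assume $1\le c_\emptyset\le s-1$. Call $T$ *pure* if $c_{Tj}\in\{0,c_T\}$ for all $j$.

Start from the empty pattern, and repeatedly split a pattern that is not pure on a digit $j$ with $0<c_{Tj}<c_T$. Both parts have smaller positive counts, so at most $s-2$ digits are ever prescribed. The process ends with pure patterns.

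Let $T$ be one of them, and put $c=c_T$. By (5), the numbers $c_{Tj}/c$ are the digits of an index $i=i(T)$ in $\{1,\dots,n-1\}$. By (3) and (4), $v_{Tb}=c\,\theta B^i$. Since $c(\eta_i/s+\epsilon_i)<1$, relations (2) and (5) give $y_T\le cm_i$, and then $u_T\ge cN\eta_i-c/s$. Integrality yields $u_T\ge cN\eta_i$.

Summing over the final patterns, (6) shows that $w'=\sum_Tc_T\mathbf e_{i(T)}$ is a solution. Therefore $u_\emptyset\ge N\eta w'\ge N$. ∎

Theorem 7 shows that a set with few constraints can encode an arbitrary table. For this reason our lower bounds rely on geometry and linear algebra instead of counting parameters.

## 3 Knapsack equations with false solutions

We will build knapsack equations that have no non-negative integral solution, although no small set can detect this. A set with few inequalities will accept an integral vector with a negative entry. A set with few integer variables will accept a non-negative vector with fractional entries.

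**Definition 8** *Let $R$ be a positive integer and $D$ a set of even integers in $[2,R]$. A* gap *is an integer in $[1,R]$ that is not a non-negative integral combination of elements of $D$. A* false solution *is a vector $\xi\in\mathbb R^D$, with entries at most $R$, such that $\sum_{i\in D}i\xi_i$ is a gap. We say that $(D,R)$*

*a.* defeats $k$ inequalities *if for every non-negative real $k\times D$ matrix $S$ there is an integral false solution $\xi$ with $S\xi\ge0$;*

*b.* defeats $t$ integer variables *if for every integral $t\times D$ matrix $H$ there is a non-negative false solution $\xi$ with $H\xi$ integral.*

**Lemma 9** *If $(D,R)$ defeats $k$ inequalities, then $\sigma(n,r,k)\le\frac12+12R^3/n$. If also $\gcd(n,r)=1$, then $\sigma(n,r,k)\le4pR^3/n$, with $p$ as in Theorem 3. The same bounds hold for $\tau(n,r,t)$ if $(D,R)$ defeats $t$ integer variables.*

**Proof.** For an odd integer $\rho>2R$, let

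$$J=D\cup\{\rho-\beta:\ \beta\text{ is a gap}\}.$$

The two parts are disjoint, $J\subseteq[1,\rho-1]$, and $|J|\le2R$. The equation

$$\sum_{i\in J}iw_i=\rho \tag{7}$$

has no solution in non-negative integers. Indeed, parity forces the use of an element $\rho-\beta$. Two such elements add up to more than $\rho$, and using exactly one would express a gap through $D$.

We next define a valid inequality $cw\ge1$ and a point $\bar w$. Unspecified entries of $c$ are 1, and unspecified entries of $\bar w$ are 0.

*Case 1: $\gcd(n,r)=1$.* Let $\rho$ be the least power of $p$ above $2R$, so $\rho\le2pR$. If $\rho\ge n$, the claimed bound is at least 1. Otherwise, by scaling, we may assume $r=\rho$.

For $i\in J$, put $c_i=i/n$ and $\bar w_i=R$. Since (7) is infeasible, a solution supported on $J$ has $\sum_iiw_i\ge n+\rho$. So $cw\ge1$ is valid, and $c\bar w\le2R^2\rho/n\le4pR^3/n$.

*Case 2: arbitrary $r$.* Let $\rho=2R+1$. If $n\le4\rho$, the claimed bound is at least 1. Otherwise, scaling by $-1$ if necessary, assume $r\ge n/2$. Then $g=r-\rho>\rho$, so $g\notin J$.

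Put $c_i=2i/n$ and $\bar w_i=R$ for $i\in J$, and put $c_g=1/2$ and $\bar w_g=1$. A solution with $cw<1$ would be supported on $J\cup\{g\}$, with $w_g\le1$ and $\sum_{i\in J}iw_i<n/2$. But this sum is at least $r$ when $w_g=0$, and at least $n+\rho$ when $w_g=1$. So $cw\ge1$ is valid, and $c\bar w\le\frac12+12R^3/n$.

We now show that $\bar w$ satisfies every cut under consideration. Fix such a cut, with set $Q$ and substitution $\Phi$. For a false solution $\xi$ with gap $\beta$, put $w^\xi=\xi+\mathbf e_{\rho-\beta}$, adding $\mathbf e_g$ in Case 2. Then $w^\xi\le\bar w$, and $(w^\xi,0)$ satisfies the equation in (1). The cut has non-negative coefficients, so it suffices to find $\xi$ with $\Phi(w^\xi,0)\in Q$.

Suppose that $Q$ has at most $k$ inequalities. After substitution and elimination of $z$, each slack is an affine function of $w$ that is non-negative on the orthant. Its coefficients and constant term are therefore non-negative. Let $S$ collect the coefficients indexed by $D$, and choose $\xi$ by Definition 8(a). All slacks are then non-negative at $w^\xi$. The equations of $\bar Q$ hold on the image of the whole affine hull of $L(n,r)$, and $(w^\xi,0)$ is integral. Hence $\Phi(w^\xi,0)\in Q$.

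Suppose instead that $Q$ has at most $t$ integer variables. Let $H$ collect the coefficients indexed by $D$ in the integer components of $\Phi$, and choose $\xi$ by Definition 8(b). Then $(w^\xi,0)\in L(n,r)$ and these components are integral at it. Again $\Phi(w^\xi,0)\in Q$.

Finally, let $\delta$ be the minimum of $\eta\bar w$ over the non-trivial facets. If $\delta>0$, then $\bar w/\delta\in P(n,r)$. Thus $\delta\le c\bar w$ in all cases, and the bounds follow. ∎

We obtain $D$ by writing vectors as integers in a large base.

**Lemma 10** *Let $A$ be a finite set, let $M,U$ be positive integers, and let $\mu:A\to\{0,\dots,U\}^d$ be injective. Put*

$$K=2MU+1,\qquad \nu(a)=K^d+\sum_{j=1}^{d}\mu_j(a)K^{j-1}.$$

*Suppose that $y,y'\in\mathbb Z^A_+$ satisfy $\sum_ay_a\le M$ and $\sum_ay_a\nu(a)=\sum_ay'_a\nu(a)$. Then $\sum_ay_af(a)=\sum_ay'_af(a)$ whenever $f(a)$ is an affine function of $\mu(a)$.*

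**Proof.** Since $K^d\le\nu(a)<2K^d$, we have $\sum_ay'_a<2M$. So neither sum has a carry in its $d$ lowest digits in base $K$. Comparing digits gives $\sum_ay_a\mu(a)=\sum_ay'_a\mu(a)$, and then $\sum_ay_a=\sum_ay'_a$. ∎

In both applications we take

$$D=\{2\nu(a):a\in A\},\qquad R=4MK^d, \tag{8}$$

and identify $D$ with $A$.

## 4 Sets with few inequalities

Each inequality of a set ranks the variables by their coefficients in its slack. We show that $k$ rankings of a grid cannot separate every line from every nearby point.

For a positive integer $m$, let $A=\{1,\dots,m\}\times\{0,\dots,3m\}$. Define the discrete lines

$$\ell(\alpha,\beta)=\{(x,\lfloor\alpha x+\beta\rfloor):\ x=1,\dots,m\}.$$

The next proof compares neighboring strips in mean square, in the spirit of Roth [14]. It handles all initial segments of a ranking by the dyadic decomposition of Rademacher and Menshov.

**Lemma 11** *Fix a linear order on $A$ and an integer $1\le\gamma\le m$, and let $\lambda=\lfloor\log|A|\rfloor+1$. Choose $\alpha\in[0,1]$ and $\beta\in[0,m]$ independently and uniformly. Then choose a uniform point $a^*$ of $\ell(\alpha,\beta+\gamma)$. The probability that $a^*$ precedes every point of $\ell(\alpha,\beta)$ is at most $\sqrt{48\gamma\lambda^3/m}$.*

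**Proof.** Write $\ell=\ell(\alpha,\beta)$ and $\ell'=\ell(\alpha,\beta+\gamma)$. Both lie in $A$. For $Z\subseteq A$, let

$$\Delta_Z=|Z\cap\ell'|-|Z\cap\ell|.$$

We first bound $\mathbb E\,\Delta_Z^2$. For lattice points $a=(x,y)$ and $a'=(x+h,y+j)$ with first coordinates in $\{1,\dots,m\}$, put

$$N_h(j)=\int_0^1\!\!\int_{\mathbb R}\mathbf 1[a\in\ell]\,\mathbf 1[a'\in\ell]\,d\beta\,d\alpha .$$

The change of variable $u=\alpha x+\beta-y$ gives $N_h(j)=\Pr[\lfloor u+\alpha h\rfloor=j]$, where $u$ and $\alpha$ are independent and uniform on $[0,1]$. For $h\ne0$, the densities of $\alpha h$ and $\alpha h\pm\gamma$ are at $L^1$ distance at most $2\gamma/|h|$. Hence

$$\sum_j|N_h(j)-N_h(j\pm\gamma)|\le2\gamma/|h|.$$

For $h=0$, this sum equals 2.

Extend the integral defining $\mathbb E\,\Delta_Z^2$ to all real $\beta$, and expand the square. An ordered pair $a,a'\in Z$ contributes

$$\frac1m\big(2N_h(j)-N_h(j+\gamma)-N_h(j-\gamma)\big).$$

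Summing absolute values over $a'$ for each $a$, and using $1+\ln m\le\lambda$, we get

$$\mathbb E\,\Delta_Z^2\le\frac{|Z|}{m}\Big(4+2\sum_{h=1}^m\frac{4\gamma}{h}\Big)\le\frac{12\gamma\lambda|Z|}{m}. \tag{9}$$

Now number the points of $A$ in the given order. A *block* consists of the positions $i2^h+1,\dots,(i+1)2^h$, for integers $i,h\ge0$ with $(i+1)2^h\le|A|$. Each point lies in at most $\lambda$ blocks. Each initial segment $Z$ is a disjoint union of at most $\lambda$ blocks. By the Cauchy–Schwarz inequality and (9),

$$\mathbb E\max_{Z\text{ initial}}\Delta_Z^2\ \le\ \lambda\sum_{\text{blocks }I}\mathbb E\,\Delta_I^2\ \le\ \frac{12\gamma\lambda^3|A|}{m}\ \le\ 48\gamma\lambda^3m.$$

The points that precede all of $\ell$ form an initial segment $Z$ disjoint from $\ell$. Exactly $\Delta_Z$ of the $m$ points of $\ell'$ lie in it. The required probability is therefore at most $\sqrt{48\gamma\lambda^3m}/m$. ∎

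**Theorem 12** *For every $k\ge2$, some pair $(D,R)$ with $R=O(k^{36})$ defeats $k$ inequalities.*

**Proof.** Let $\gamma=\lceil\sqrt k\rceil+1$ and $m=C_0k^3$. We choose the absolute integer constant $C_0$ so that $m>48\gamma\lambda^3k^2$ for all $k\ge2$. This is possible because $\gamma\le3\sqrt k$ and $\lambda=O(\log m)$.

Apply Lemma 10 and (8) to the grid $A$ with

$$\mu(x,y)=(x,\,y,\,x^2,\,xy,\,y^2),\qquad U=9m^2,\qquad M=k.$$

Then $K=O(k^7)$ and $R=O(k^{36})$.

Let $S$ be a non-negative $k\times A$ matrix. For each row, order $A$ by decreasing entries, breaking ties arbitrarily. In each of these $k$ orders, the event of Lemma 11 has probability less than $1/k$. We can therefore fix $\alpha,\beta$ and $a^*$ for which none of the events occurs. For each row $i$, there is then a point $a_i\in\ell(\alpha,\beta)$ with $S_{i,a_i}\ge S_{i,a^*}$. Since $S\ge0$, the integral vector

$$\xi=\mathbf e_{a_1}+\dots+\mathbf e_{a_k}-\mathbf e_{a^*}$$

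satisfies $S\xi\ge0$.

It remains to show that $2\sum_a\xi_a\nu(a)$ is a gap. It lies in $[1,R]$, because $k\ge2$ and $K^5\le\nu(a)<2K^5$. Suppose that it equals $2\sum_a\xi'_a\nu(a)$ for some $\xi'\in\mathbb Z_+^A$. The function

$$f(x,y)=(y-\alpha x-\beta)^2$$

is non-negative and affine in $\mu(x,y)$. Lemma 10, applied to $\sum_i\mathbf e_{a_i}$ and $\xi'+\mathbf e_{a^*}$, gives

$$\sum_{i=1}^kf(a_i)=f(a^*)+\sum_a\xi'_af(a)\ge f(a^*).$$

However, $f(a_i)<1$ for every $i$, whereas $f(a^*)>(\gamma-1)^2\ge k$. This is a contradiction. ∎

## 5 Sets with few integer variables

The argument of Section 4 gives nothing when the number of inequalities is unrestricted. We now use parity instead.

Let $q$ be a power of two, and let $A$ be the family of all subsets of $\{1,\dots,6q\}$ of size $2q-1$. For $u\in A$, put

$$F_u=\{a\in A:\ |a\cap u|=q-1\}.$$

The next lemma combines the intersection matrix of Frankl and Wilson [7] with a rank argument of the kind used by Haemers [10] and Razborov [13].

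**Lemma 13** *Let $t\le2^q$, and let $h:A\to\mathbb F_2^t$ be any map. There are $u\in A$ and $E\subseteq F_u$ with $|E|\le t$ and $h(u)=\sum_{a\in E}h(a)$.*

**Proof.** It suffices to find $u$ with $h(u)$ in the span of $h(F_u)$. Suppose that there is none. Then for each $u$ there is a linear functional $\phi_u$ that equals 1 at $h(u)$ and vanishes on $h(F_u)$. The matrix $X_{ua}=\phi_u(h(a))$ has rank at most $t$ over $\mathbb F_2$.

Let $W_{ua}=\binom{|u\cap a|}{q-1}\bmod2$. This entry counts, modulo 2, the common subsets of $u$ and $a$ of size $q-1$. So $W$ has rank at most $\binom{6q}{q-1}$. By Lucas' theorem, $W_{ua}=1$ exactly when $|u\cap a|\equiv q-1\pmod q$, that is, when $a=u$ or $a\in F_u$.

The entrywise product of $X$ and $W$ is therefore the identity matrix. The rank of an entrywise product is at most the product of the ranks, so

$$t\ \ge\ \binom{6q}{2q-1}\Big/\binom{6q}{q-1}\ =\ \prod_{i=q}^{2q-1}\frac{6q-i+1}{i}\ >\ 2^q.$$

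This contradicts $t\le2^q$. ∎

**Theorem 14** *For every $t\ge2$, some pair $(D,R)$ with $\log R=O(\log^3t)$ defeats $t$ integer variables. The false solutions can be chosen with $\sum_i\xi_i\le(t+1)/2$.*

**Proof.** Let $q$ be the least power of two with $q\ge\log t$. Number the members of $A$ by $\iota:A\to\{1,\dots,|A|\}$, and identify each member with its incidence vector. Let $\mu(a)$ list the entries of the three matrices

$$aa^T,\qquad \iota(a)\,aa^T,\qquad \iota(a)^2\,aa^T.$$

Apply Lemma 10 and (8) with $d=108q^2$, $U=|A|^2\le2^{12q}$ and $M=t+1$. Then $\log K=O(q)$, so $\log R=O(q^3)=O(\log^3t)$.

Let $H$ be an integral $t\times A$ matrix. Apply Lemma 13 to its columns modulo 2, and put

$$y=\mathbf e_u+\sum_{a\in E}\mathbf e_a,\qquad \xi=y/2.$$

Then $\xi\ge0$, the vector $H\xi$ is integral, and $\sum_a\xi_a\le(t+1)/2$. The number $2\sum_a\xi_a\nu(a)=\sum_ay_a\nu(a)$ is an integer in $[1,R]$.

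Suppose that it is not a gap. Then it equals $\sum_ay'_a\nu(a)$ for a non-negative vector $y'$ whose entries are all even. Let

$$g(a)=|a\cap u|-(q-1).$$

All members of $A$ have the same size, so $g$ is a linear function of $a$. Consequently, both $g(a)^2$ and

$$f(a)=\big(\iota(a)-\iota(u)\big)^2g(a)^2$$

are linear functions of $\mu(a)$, and Lemma 10 applies to them.

The function $f$ is non-negative and vanishes exactly on $F_u\cup\{u\}$. Since $\sum_ay_af(a)=0$, the vector $y'$ is supported on $F_u\cup\{u\}$. Comparing the sums of $g^2$ now gives $q^2y'_u=q^2y_u=q^2$. Thus $y'_u=1$, although $y'_u$ is even. ∎

**Proof of Theorem 3.** Apply Lemma 9 to the pairs given by Theorems 12 and 14. Since $k,t\ge2$, the constant factors can be absorbed into $C$. ∎

The same construction shows that the linear dependence on $s$ in Theorem 6 is necessary when $s$ is not too large.

**Corollary 15** *There is an absolute constant $c>0$ with the following property. If $n$ is prime and $s$ is an integer with $3\le s\le2^{c\log^{1/3}n}$, then $P(n,r)$ has a valid inequality $\eta w\ge1$, with all $\eta_i\in\{1/s,1\}$, that is not based on any set with $2s-4$ integer variables.*

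**Proof.** Apply Theorem 14 with $t=2s-4$, and let $\rho=2R+1$. For small enough $c$ we have $\rho s\le n$. By scaling, assume $r=\rho$.

With $J$ as in the proof of Lemma 9, put $\eta_i=1/s$ on $J$ and $\eta_i=1$ elsewhere. A solution supported on $J$ has $\sum_iiw_i>n$, and hence $\sum_iw_i>s$. So $\eta w\ge1$ is valid.

For any substitution into a set $Q$ with $t$ integer variables, the proof of Lemma 9 gives a point $w^\xi$ with $\Phi(w^\xi,0)\in Q$. Its entries sum to at most $(t+1)/2+1<s$, so $\eta w^\xi<1$. ∎

## 6 Concluding Remarks

Simple sets produce every facet with few linear pieces and every facet whose coefficients are bounded below by a positive constant. They do not produce all facets. For prime $n$ and $3\le k\le n$, Proposition 4 and Theorem 3 give

$$\frac{k-2}{2n}\ \le\ \sigma(n,r,k)\ \le\ \frac{5k^C}{n}.$$

Thus no family of cuts based on sets of bounded size, however it is parametrized or scaled, improves the worst-case guarantee of the MIR cut by more than a constant factor.

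These are worst-case statements about cuts derived directly from the row (1). They do not address typical rows or repeated rounds of closures. We have also made no attempt to optimize the exponent $C$.

The number of integer variables needed for a single facet is not determined. In the worst case it lies between $2^{\Omega(\log^{1/3}n)}$ and the $O(\sqrt n)$ bound of [12]. We do not know whether it grows as a power of $n$.

## References

[1] J. Aráoz, L. Evans, R.E. Gomory and E.L. Johnson, Cyclic group and knapsack facets, *Mathematical Programming* **96** 377–408 (2003).

[2] G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, *SIAM Journal on Optimization* **28** 904–929 (2018).

[3] A. Basu, P. Bonami, G. Cornuéjols and F. Margot, On the relative strength of split, triangle and quadrilateral cuts, *Mathematical Programming* **126** 281–314 (2011).

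[4] A. Cevallos, S. Weltge and R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, *Proceedings of SODA* (2018).

[5] S. Dash and O. Günlük, Valid inequalities based on simple mixed-integer sets, *Mathematical Programming* **105** 29–53 (2006).

[6] S. Dash, O. Günlük and D.A. Morán R., Lattice closures of polyhedra, *Mathematical Programming* **181** 119–147 (2020).

[7] P. Frankl and R.M. Wilson, Intersection theorems with geometric consequences, *Combinatorica* **1** 357–368 (1981).

[8] R.E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications* **2** 451–558 (1969).

[9] R.E. Gomory, E.L. Johnson and L. Evans, Corner polyhedra and their connection with cutting planes, *Mathematical Programming* **96** 321–339 (2003).

[10] W. Haemers, On some problems of Lovász concerning the Shannon capacity of a graph, *IEEE Transactions on Information Theory* **25** 231–232 (1979).

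[11] K. Kianfar and Y. Fathi, Generalized mixed integer rounding inequalities: facets for infinite group polyhedra, *Mathematical Programming* **120** 313–346 (2009).

[12] J. Paat, M. Schlöter and R. Weismantel, The integrality number of an integer program, *Mathematical Programming* **192** 271–291 (2022).

[13] A.A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, *Combinatorica* **10** 81–93 (1990).

[14] K.F. Roth, On a problem of Heilbronn, II, *Proceedings of the London Mathematical Society* **25** 193–212 (1972).

[15] J. Schade, M. Sinha and S. Weltge, Lower bounds on the complexity of mixed-integer programs for stable set and knapsack, arXiv:2308.16711 (2023).

[16] M. Sipser and D.A. Spielman, Expander codes, *IEEE Transactions on Information Theory* **42** 1710–1722 (1996).
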